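# An Elementary Proof of the Statistical Error Bound for the Wasserstein Posterior in Regular IRT Models

Claude

*Autonomous unpublished manuscript*

Divide-and-conquer Bayesian calibration splits $n$ examinees into $K$ subsets of size $s$ and replaces the full posterior by the Wasserstein barycenter of the subset posteriors. Xu, Lu, Zhang, Wang, and Xu (2024) bounded the squared Wasserstein error by $O_p(s^{-2})+O_p(n^{-3/2})$. They assumed i.i.d. binary response vectors, Laplace regularity, $K=o(n^{1/2})$, and a common location-scatter family. This note gives a short, self-contained proof of the stronger bound $O_p(s^{-2})$ under the same assumptions. The prior may be their normal or truncated normal prior, or any density with finite second moment that is positive and Lipschitz near the true parameter. The proof uses neither the covariance of the barycenter, nor the trace formula for the Wasserstein distance, nor higher-order posterior expansions. A few more lines show that, for the exact barycenter, the published rate holds without the location-scatter assumption.

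Key words: item response theory, divide-and-conquer strategy, Wasserstein barycenter, Laplace's method, statistical error.

---

International assessments collect responses from hundreds of thousands of students. Fitting an item response theory (IRT) model to such data by Markov chain Monte Carlo is slow, because each iteration visits every examinee. A natural remedy is to analyze groups of examinees in parallel and merge the results. One then needs to know how far the merged distribution is from the full posterior.

Srivastava et al. (2015, 2018) proposed merging by the Wasserstein barycenter, which gives the Wasserstein posterior (WASP). Li et al. (2017) compared it with the full posterior for scalar functionals, using quantile functions. For vector parameters, Xue and Liang (2019) studied a recentered mixture instead, while Srivastava and Xu (2021) computed the barycenter within a location-scatter family (LS-WASP). Shyamalkumar and Srivastava (2022) analyzed LS-WASP for general likelihoods, with $K$ bounded in their preprint. Building on that work, Xu et al. (2024, Theorem 2) obtained, for IRT models and $K=o(n^{1/2})$,

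$$W_2^2(\pi,\widetilde\pi)=O_p(s^{-2})+O_p(n^{-3/2}),\tag{1}$$

where $\pi$ is the full posterior and $\widetilde\pi$ is the WASP.

The last two papers base their analyses on three imported results. The first says that the barycenter stays in the location-scatter family, with a covariance given by a matrix fixed-point equation (Álvarez-Esteban et al., 2016). The second is the trace formula for $W_2$ within such a family. The third is the posterior expansion of Kass et al. (1990), which calls for six derivatives. This description follows the main texts of the two papers; I have not examined their supplementary calculations.

The proof below needs none of the three. It treats the location and the shape of a posterior separately. Each subset posterior is displaced by about $s^{-1/2}$, but the displacement is linear in the log-likelihood up to an error of order $s^{-1}$. The average displacement therefore matches that of the full posterior to order $s^{-1}$. After centering, each subset posterior is already close enough to the full posterior, and the triangle inequality passes this closeness to the barycenter.

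The individual tools are familiar. The centering identity for $W_2$ appears in Bickel and Freedman (1981). Srivastava et al. (2018) also control a barycenter through the distances of its constituents to a target. Cancellation of linear terms is the standard argument for averaged estimators (Zhang et al., 2013; Rosenblatt & Nadler, 2016), and the normal approximation is the leading term of Laplace's method. The contribution is to combine these tools so that crude versions suffice, and to derive the required uniformity over subsets from the stated assumptions.

Section 1 describes the models, and Sect. 2 defines the WASP. Section 3 states the assumptions and results, and Sect. 4 discusses their scope. All proofs are given in the Appendix.

## 1. Models

A test has $J$ binary items, and examinee $i$ produces a response pattern $y_i\in\{0,1\}^J$. Let $f(y\mid\eta)$ be the probability of pattern $y$, where $\eta\in\Theta\subset\mathbb R^d$ collects the free item parameters. Both $J$ and $d$ are fixed, and $\eta^*$ is the true value. For example, the multidimensional two-parameter logistic model with ability distribution $F$ has

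$$f(y\mid\eta)=\int\prod_{j=1}^J\frac{\exp\{y_j(a_j^T\theta-b_j)\}}{1+\exp(a_j^T\theta-b_j)}\,dF(\theta).$$

The vector $\eta$ may contain the discriminations, the difficulties, or both. The logistic form plays no role below.

Throughout, the prior $p$ is a probability density on $\Theta$ that has a finite second moment and is positive and Lipschitz near $\eta^*$. Xu et al. (2024) specify their priors in their Sect. 2.2, outside the numbered assumptions. Those priors are normal for difficulties and truncated normal for positive discriminations, so they satisfy this condition.

## 2. The Wasserstein Posterior

### 2.1. Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. Let $\mathcal P_2$ be the set of probability laws on $\mathbb R^d$ with finite second moment. For $\alpha,\beta\in\mathcal P_2$, the quantity $W_2^2(\alpha,\beta)$ is the infimum of $E\|X-Y\|^2$ over couplings of $X\sim\alpha$ and $Y\sim\beta$.

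Write $m(\alpha)$ for the mean of $\alpha$, and $\alpha^\circ$ for its translate with mean zero. Expanding the square in any coupling gives

$$W_2^2(\alpha,\beta)=\|m(\alpha)-m(\beta)\|^2+W_2^2(\alpha^\circ,\beta^\circ).\tag{2}$$

**Definition 1.** (Wasserstein barycenter) A barycenter of $\nu_1,\dots,\nu_K\in\mathcal P_2$ is a minimizer of $\sum_kW_2^2(\nu,\nu_k)$ over $\nu\in\mathcal P_2$.

A minimizer always exists (Agueh & Carlier, 2011).

**Definition 2.** (Location-scatter family) Let $U\sim G$ have mean zero and identity covariance. The family $\mathcal F(G)$ consists of the laws of $\mu+\Sigma^{1/2}U$, with $\mu\in\mathbb R^d$ and $\Sigma$ positive definite. All matrix square roots are the symmetric ones.

Only one fact about barycenters is needed.

**Lemma 1.** *If $\widetilde\nu$ is a barycenter of $\nu_1,\dots,\nu_K$, then for every $\nu_0\in\mathcal P_2$,*

$$W_2^2(\nu_0,\widetilde\nu)\le\Big\|m(\nu_0)-\frac1K\sum_{k=1}^Km(\nu_k)\Big\|^2+\frac4K\sum_{k=1}^KW_2^2(\nu_0^\circ,\nu_k^\circ).$$

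### 2.2. The WASP within the IRT Framework

The examinees are split into $K$ subsets of size $s$, independently of their responses. Put

$$h_n(\eta)=-\frac1n\sum_{i=1}^n\log f(y_i\mid\eta).$$

Let $h_{(k)}$ be the corresponding average over subset $k$, and set $h_{(0)}=h_n$. Then

$$h_{(0)}=\frac1K\sum_{k=1}^Kh_{(k)}.\tag{3}$$

Each subset likelihood is raised to the power $n/s$. The full posterior $\pi=\pi_0$ and the subset posteriors therefore share the form

$$\pi_k(d\eta)\propto p(\eta)e^{-nh_{(k)}(\eta)}\,d\eta,\qquad k=0,\dots,K.$$

Their means and covariances are denoted by $\mu_k$ and $\Sigma_k$. The WASP $\widetilde\pi$ is the barycenter of $\pi_1,\dots,\pi_K$.

## 3. Theoretical Properties

### 3.1. Assumptions

The following restate Assumptions 1–4 of Xu et al. (2024). Here $B_\delta(\eta)$ is the open ball with center $\eta$ and radius $\delta$.

**Assumption 1.** (Sampling) The patterns $y_1,y_2,\dots$ are i.i.d. from $f(\cdot\mid\eta^*)$.

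**Assumption 2.** (Common family) Almost surely, $\pi_0,\dots,\pi_K$ lie in one family $\mathcal F(G)$.

**Assumption 3.** (Laplace regularity) Each $h_n$ is a real function of class $C^6$ on $\Theta$. Let $\widehat\eta_n$ denote the maximum likelihood estimate. There are $\epsilon,N,\xi>0$ such that, for all large $n$:

(a) the partial derivatives of $h_n$ of orders one to six are bounded by $N$ on $B_\epsilon(\widehat\eta_n)$;

(b) $\det D^2h_n(\widehat\eta_n)>\xi$;

(c) for each $\delta\in(0,\epsilon)$, the ball $B_\delta(\widehat\eta_n)$ lies in $\Theta$, and

$$\limsup_{n\to\infty}\ \sup_{\eta\in\Theta\setminus B_\delta(\widehat\eta_n)}\{h_n(\widehat\eta_n)-h_n(\eta)\}<0.$$

**Assumption 4.** (Partition) The subsets are disjoint, $Ks=n$, and $K=o(n^{1/2})$.

It is enough that Assumption 3 hold almost surely for the full data, with constants that may depend on the data sequence. No uniformity over subsets is assumed. Only three derivatives will be used.

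### 3.2. Statistical Error

Two lemmas prepare for the theorem. The first is deterministic and concerns the following class of functions.

**Definition 3.** (Regular function) Fix $r,c,\lambda,L>0$. Suppose that the closed ball $B$ with center $\eta^*$ and radius $2r$ lies in the interior of $\Theta$, and that $p$ is positive and Lipschitz on $B$. A $C^3$ function $h$ on $\Theta$ is *regular* if:

(R1) on $B$, the Hessian $D^2h$ is $L$-Lipschitz and $\lambda I\preceq D^2h\preceq LI$;

(R2) $h(\eta)\ge h(\eta^*)+c$ whenever $\|\eta-\eta^*\|\ge r$.

**Lemma 2.** *Fix a positive definite matrix $H$, and put $e(h)=\|\nabla h(\eta^*)\|+\|D^2h(\eta^*)-H\|$. There are constants $C$ and $n_1$ such that, for every regular $h$ and every $n\ge n_1$, the mean $\mu$ and covariance $\Sigma$ of the density proportional to $pe^{-nh}$ satisfy*

$$\|\mu-\eta^*+H^{-1}\nabla h(\eta^*)\|\le C\{e(h)^2+n^{-1}\},\tag{4}$$

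$$\|(n\Sigma)^{1/2}-H^{-1/2}\|^2\le C\{e(h)^2+n^{-1}\}.\tag{5}$$

The second lemma allows Lemma 2 to be applied to all subsets at once. Let $h_*(\eta)=Eh_n(\eta)$, take $H=D^2h_*(\eta^*)$, and write $e_k=e(h_{(k)})$.

**Lemma 3.** *Under Assumptions 1, 3, and 4, $H$ is positive definite and $Ee_k^2=O(s^{-1})$ uniformly in $k=1,\dots,K$. Moreover, there are nonrandom $r,c,\lambda,L$ for which $h_{(0)},\dots,h_{(K)}$ are all regular with probability tending to one.*

**Theorem 1.** *For the model and prior of Sect. 1, under Assumptions 1–4, as $n,s\to\infty$,*

$$W_2^2(\pi,\widetilde\pi)=O_p(s^{-2}).$$

*In particular, (1) holds.*

Since $s^{-1}=o(n^{-1/2})$, the error is negligible relative to the spread of the posterior. The bound improves on (1) when $K=o(n^{1/4})$.

Xu et al. (2024) point out that Assumption 2 is only an approximation in IRT models. It enters the present proof in one line, and it can be removed at the cost of the second term in (1).

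**Proposition 1.** *For the model and prior of Sect. 1, under Assumptions 1, 3, and 4, the exact barycenter $\widetilde\pi$ satisfies (1).*

## 4. Discussion

The statistical error of the WASP can be bounded without computing the barycenter. Its minimizing property reduces the problem to individual posteriors, and the leading normal approximation is accurate enough for those.

The results have three limits of scope. First, the numbers of items and parameters are fixed. Second, Lemma 3 uses the fact that there are finitely many response patterns, as there are in Xu et al. (2024). The rest of the proof applies to any likelihood for which the conclusions of Lemma 3 hold. Third, the results concern the distributions defined in Sect. 2.2. The Monte Carlo error of a sampler, which is the subject of Theorem 3 of Xu et al. (2024), is a separate question and is not treated here.

## Appendix: Proofs

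The constant $C$ may change from line to line. It never depends on $n$, $K$, $k$, the data, or the regular function $h$.

### A.1. Proof of Lemma 1

By (2), the barycenter minimizes

$$\sum_k\|m(\nu)-m(\nu_k)\|^2+\sum_kW_2^2(\nu^\circ,\nu_k^\circ).$$

The mean and the centered part of $\nu$ can be chosen separately. Hence $m(\widetilde\nu)=K^{-1}\sum_km(\nu_k)$ and $\sum_kW_2^2(\widetilde\nu^\circ,\nu_k^\circ)\le\sum_kW_2^2(\nu_0^\circ,\nu_k^\circ)$. The triangle inequality gives

$$W_2^2(\nu_0^\circ,\widetilde\nu^\circ)\le2W_2^2(\nu_0^\circ,\nu_k^\circ)+2W_2^2(\widetilde\nu^\circ,\nu_k^\circ).$$

Average over $k$ and apply (2) to $\nu_0$ and $\widetilde\nu$. ∎

### A.2. Proof of Lemma 2

*Step 1: The minimizer.* Write $e=e(h)$. By (R2), $h$ attains its minimum at a point $\widehat\eta=\eta^*+u$ with $\|u\|<r$. Let $A=D^2h(\widehat\eta)$, and let $\bar A$ be the average of $D^2h$ over the segment from $\eta^*$ to $\widehat\eta$. Since $\nabla h(\widehat\eta)=0$, we have $\bar Au=-\nabla h(\eta^*)$.

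By (R1), $\|u\|\le e/\lambda$, so both $A$ and $\bar A$ are within $e+L\|u\|\le Ce$ of $H$. The identities $u+H^{-1}\nabla h(\eta^*)=H^{-1}(H-\bar A)u$ and $A^{-1}-H^{-1}=A^{-1}(H-A)H^{-1}$ now give

$$\|\widehat\eta-\eta^*+H^{-1}\nabla h(\eta^*)\|\le Ce^2,\qquad\|A^{-1}-H^{-1}\|\le Ce.\tag{6}$$

*Step 2: The normal approximation.* Substitute $\eta=\widehat\eta+z/\sqrt n$, and put

$$\psi(z)=\frac{p(\eta)}{p(\widehat\eta)}\exp[-n\{h(\eta)-h(\widehat\eta)\}],\qquad\varphi(z)=\exp(-z^TAz/2),$$

with $p$ and $\psi$ equal to zero when $\eta\notin\Theta$. Then, for all $z$,

$$|\psi(z)-\varphi(z)|\le\frac C{\sqrt n}(\|z\|+\|z\|^3)\exp(-\lambda\|z\|^2/2)+C\exp(-cn)\,p(\eta).\tag{7}$$

To see this, suppose first that $\eta\in B$. By Taylor's theorem and (R1), the numbers $n\{h(\eta)-h(\widehat\eta)\}$ and $z^TAz/2$ are both at least $\lambda\|z\|^2/2$, and they differ by at most $L\|z\|^3/\sqrt n$. The prior ratio is bounded and is within $C\|z\|/\sqrt n$ of one. The mean value theorem for the exponential gives (7).

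Suppose next that $\eta\notin B$. Then $\|z\|\ge r\sqrt n$, so the first term in (7) bounds $\varphi$. By (R2), the second term bounds $\psi$.

Multiply (7) by $1+\|z\|^2$ and integrate. Because $p$ has a finite second moment, the last term contributes at most $Cn^{1+d/2}\exp(-cn)$. The total is therefore at most $Cn^{-1/2}$. Also $\int\varphi\ge(2\pi/L)^{d/2}$ and $\int(1+\|z\|^2)\varphi\le C$, so the bound survives normalization for $n\ge n_1$, with $n_1$ independent of $h$. Thus

$$\int(1+\|z\|^2)\,|\rho(z)-\gamma(z)|\,dz\le Cn^{-1/2},\tag{8}$$

where $\rho=\psi/\int\psi$ is the density of $\sqrt n(\eta-\widehat\eta)$ and $\gamma$ is the $N(0,A^{-1})$ density.

*Step 3: The moments.* Taking first and second moments in (8) gives

$$\|\mu-\widehat\eta\|\le Cn^{-1},\qquad\|n\Sigma-A^{-1}\|\le Cn^{-1/2}.$$

Together with (6), this proves (4) and shows that $\|n\Sigma-H^{-1}\|\le C(e+n^{-1/2})$.

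To obtain (5), take $S=n\Sigma$ and $T=H^{-1}$ in the following standard inequality for positive definite matrices (cf. van Hemmen & Ando, 1980):

$$\|S^{1/2}-T^{1/2}\|\le\|T^{-1/2}\|\,\|S-T\|.\tag{9}$$

To verify (9), let $X=S^{1/2}-T^{1/2}$, so that $S-T=S^{1/2}X+XT^{1/2}$. A unit eigenvector $v$ of $X$ with eigenvalue $\pm\|X\|$ satisfies

$$|v^T(S-T)v|=\|X\|\,v^T(S^{1/2}+T^{1/2})v\ge\|X\|/\|T^{-1/2}\|.\qquad∎$$

### A.3. Proof of Lemma 3

Let $y$ range over the patterns with $q^*(y)=f(y\mid\eta^*)>0$. The functions $\ell_y=-\log f(y\mid\cdot)$ are nonnegative, and they are smooth by Assumption 3. For a probability vector $q$, write $h[q]=\sum_yq(y)\ell_y$. Then $h_*=h[q^*]$ and $h_n=h[q_n]$, where $q_n$ is the vector of observed relative frequencies.

*Step 1: The limit function.* Fix one data sequence along which Assumption 3 holds and $q_n\to q^*$. Nonnegativity of the Kullback–Leibler divergence gives

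$$-\sum_yq_n(y)\log q_n(y)\le h_n(\widehat\eta_n)\le h_n(\eta^*),$$

and both ends tend to $h_*(\eta^*)$.

By Assumption 3(c), for each $\delta\in(0,\epsilon)$ there is $c_\delta>0$ such that $h_n\ge h_n(\widehat\eta_n)+2c_\delta$ outside $B_\delta(\widehat\eta_n)$ for all large $n$. Hence $\eta^*\in B_\delta(\widehat\eta_n)$ eventually. It follows that $\eta^*$ is interior to $\Theta$ and that $\widehat\eta_n\to\eta^*$. Passing to the limit at a fixed $\eta$ yields

$$h_*(\eta)\ge h_*(\eta^*)+2c_\delta\quad\text{whenever }\|\eta-\eta^*\|\ge2\delta.\tag{10}$$

Thus $\nabla h_*(\eta^*)=0$ and $H\succeq0$. Assumption 3(b) gives $\det H\ge\xi$, so $H$ is positive definite. These conclusions concern only the nonrandom function $h_*$.

In particular, $\nabla h_{(k)}(\eta^*)$ and $D^2h_{(k)}(\eta^*)-H$ are averages of $s$ independent, bounded, centered terms. Hence $Ee_k^2\le C/s$.

*Step 2: Nearby frequencies.* Choose $r<\epsilon$ and $\lambda$ so small that $B$ is as in Definition 3 and $D^2h_*\succeq2\lambda I$ on $B$. Let $c=c_{r/2}$. Let $L$ bound the norms and Lipschitz constants on $B$ of the finitely many Hessians $D^2\ell_y$. Suppose that, for some $t\in(0,1)$,

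$$|q(y)-q^*(y)|\le t\,q^*(y)\quad\text{for all }y.\tag{11}$$

Then $\|D^2h[q]-D^2h_*\|\le tL$ on $B$. Since $\ell_y\ge0$, we also have $(1-t)h_*\le h[q]\le(1+t)h_*$ on all of $\Theta$. By (10),

$$h[q](\eta)-h[q](\eta^*)\ge2(1-t)c-2t\,h_*(\eta^*)\quad\text{whenever }\|\eta-\eta^*\|\ge r.$$

For a sufficiently small fixed $t$, condition (11) therefore makes $h[q]$ regular.

By Chebyshev's inequality, the frequencies of a given subset violate (11) with probability at most $C/s$. The probability that some subset does so is at most $CK/s=CK^2/n\to0$. If none does, their average $q_n$ also satisfies (11). ∎

### A.4. Proof of Theorem 1

Take $n\ge n_1$, work on the event of Lemma 3, and put

$$\Delta=\frac1n+\frac1K\sum_{k=1}^Ke_k^2.$$

By (3) and convexity, $e_0^2\le\Delta$. Apply (4) to each $h_{(k)}$. The gradient terms cancel by (3), leaving

$$\Big\|\mu_0-\frac1K\sum_{k=1}^K\mu_k\Big\|\le C\Delta.\tag{12}$$

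By Assumption 2, the pair $(\Sigma_0^{1/2}U,\Sigma_k^{1/2}U)$ with $U\sim G$ couples $\pi_0^\circ$ and $\pi_k^\circ$. Since $E\|U\|^2=d$, inequality (5) gives

$$W_2^2(\pi_0^\circ,\pi_k^\circ)\le d\,\|\Sigma_0^{1/2}-\Sigma_k^{1/2}\|^2\le\frac Cn\Big(e_0^2+e_k^2+\frac1n\Big).\tag{13}$$

Lemma 1 and the inequality $1/n\le\Delta$ now yield

$$W_2^2(\pi,\widetilde\pi)\le C\Delta^2+C\Delta/n\le C\Delta^2.$$

By Lemma 3, $E\Delta=O(s^{-1})$, so $\Delta=O_p(s^{-1})$ by Markov's inequality. The event of Lemma 3 has probability tending to one, and the theorem follows. ∎

### A.5. Proof of Proposition 1

Only (13) used Assumption 2, so it suffices to replace that bound. Let $\rho_k$, $\gamma_k$, and $A_k$ be the objects of Sect. A.2 for $h=h_{(k)}$.

Couple $\rho_k$ and $\gamma_k$ by leaving their common mass in place and pairing the remainders independently (cf. Villani, 2009, Theorem 6.15). Since $\|z-z'\|^2\le2\|z\|^2+2\|z'\|^2$, inequality (8) gives

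$$W_2^2(\rho_k,\gamma_k)\le2\int\|z\|^2|\rho_k-\gamma_k|\,dz\le Cn^{-1/2}.$$

Couple $\gamma_0$ and $\gamma_k$ through one standard normal vector. By (6) and (9),

$$W_2^2(\gamma_0,\gamma_k)\le d\,\|A_0^{-1/2}-A_k^{-1/2}\|^2\le C(e_0^2+e_k^2).$$

By (2), centering does not increase $W_2$. The triangle inequality therefore gives

$$W_2^2(\pi_0^\circ,\pi_k^\circ)\le\frac1nW_2^2(\rho_0,\rho_k)\le\frac Cn\big(e_0^2+e_k^2+n^{-1/2}\big).$$

With (12) and Lemma 1, this yields $W_2^2(\pi,\widetilde\pi)\le C(\Delta^2+n^{-3/2})$ on the event of Lemma 3, which proves (1). ∎
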